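\documentclass[conference,10pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{property}[thm]{Property}

\begin{document}

\title{Publishing, Perishing and Clairvoyance: The Competitive Ratio
of an LRU Cache under Catalog Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models in which documents are published and then perish predict the hit
ratio of an LRU cache accurately. They do not say how much a better policy
could gain. Worst-case analysis only tells us that an LRU cache of size $C$
may miss $C$ times as often as the clairvoyant optimum.

In this paper, an adversary chooses the publication time, lifespan and number
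of requests of every document, and the request times are then drawn
independently from constant or log-concave popularity profiles. We prove that
the expected number of LRU misses is at most $(1+o(1))\ln C$ times that of the
optimum. No online policy has a better leading constant on this class, and
FIFO and random replacement can lose a factor linear in $C$. The result
follows from a general inequality for dependent request processes, which
involves their intensities in both directions of time. For Poisson
publications and independent Pareto inter-request times with a given exponent,
the same inequality bounds the ratio by a constant for all cache sizes.
\end{abstract}

\section{Introduction}

Least-Recently-Used (LRU) is the reference replacement policy for content
caches. It keeps no popularity statistics and has no parameter to tune. An
operator who runs it needs to know how many misses it will incur, and how many
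of them another policy could avoid.

The first question is well understood for video traffic. Olmos, Kauffmann,
Simonian and Carlinet \cite{Olmos} randomized two long traces in several ways,
called \emph{semi-experiments}. Their \emph{local randomization} keeps the
first and last requests to each document and redraws the others uniformly in
between. It changed the LRU hit ratio curves by only 1.6\% and 0.7\% in mean
relative error. This led them to the Box Model, in which each document is
requested at a constant rate between its publication and its perishing.

The second question is harder. On arbitrary sequences, LRU may miss $C$ times
as often as the offline optimum, where $C$ is the cache size, and this factor
does not distinguish it from FIFO \cite{ST}. Under the Independent Reference
Model (IRM), the factor was recently reduced to $O(\log^3 C)$ \cite{Kumar}.
That model has a fixed catalog, however, so a policy can simply learn the
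popular documents. In a dynamic catalog, a document may perish before its
popularity is learned, and the cache need not reach any steady state.

In this paper, we determine the worst-case ratio of expected misses under
catalog dynamics to first order. Our main tool is the \emph{index} of an
inter-request interval: its length multiplied by the request intensity at its
ends. We show that, on intervals of index at most $s$, LRU incurs on average
at most $s+O(\sqrt{s+1})$ misses per miss of the optimum. This statement needs
neither stationarity nor independence, and does not involve the cache size.

We obtain the following results.
\textbf{\emph{(i)}} For every catalog with constant or log-concave profiles
and independent request times, the ratio is at most $(1+o(1))\ln C$. The same
holds for the local randomization of \emph{every} trace.
\textbf{\emph{(ii)}} No online policy improves this leading term on Box
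catalogs, and FIFO and random replacement can lose a factor of order $C$.
\textbf{\emph{(iii)}} For Poisson publications and independent Pareto
inter-request times, the ratio is bounded in terms of the Pareto exponent
alone.
\textbf{\emph{(iv)}} The bound for catalogs extends to chunk-level caching of
documents of unequal sizes, each fitting in the cache, when a request
instantly fetches a prefix whose length is fixed in advance.

Section~\ref{sec:related} reviews earlier results and
Section~\ref{sec:model} defines the model. The upper bounds are stated in
Section~\ref{sec:analysis} and the lower bounds in Section~\ref{sec:lower}.
The proofs of all theorems are collected in the appendix.

\section{Related Work}
\label{sec:related}

Two lines of work are relevant: the performance evaluation of caches under
dynamic popularity, and the competitive analysis of paging.

Shot-noise models of content requests were proposed in \cite{Traverso,Olmos}
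and evaluated with the Che approximation \cite{Che}, which was later justified
for them \cite{LT,OGS}. Asymptotically optimal online placement for a given
shot-noise law is studied in \cite{Leconte}. Stochastic intensities
characterize the best non-anticipative policy in \cite{Panigrahy,Carrasco};
the latter paper uses Pareto renewal traffic as its running example. These
works evaluate policies under a specified traffic law. We seek a comparison
with the offline optimum \cite{Belady} that is uniform over catalogs.

Against an offline cache of size $h\le C$, the worst-case ratio of LRU is
$C/(C-h+1)$ \cite{ST}. Randomized policies achieve the order of its logarithm
when it is large \cite{Fiat,Young91}. Better guarantees for LRU are known when
locality is imposed on the sequence \cite{BIRS,AFG,Becchetti,PS,AF}, when
every conditional request probability is small \cite{KP,Young00}, or for most
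cache sizes up to a small additive miss ratio \cite{Young02}. The sensitivity
of paging policies to perturbations is studied in \cite{RS}.

Distribution-free bounds under the IRM go back to \cite{FW}. The closest work
to ours is that of Kumar, Levin, Naor and Panigrahi \cite{Kumar}. For i.i.d.\
requests, they bound the ratio of LRU by the cube of a ``subset entropy'', up
to a constant, and hence by $O(\log^3 C)$. We do not use this entropy. We
replace $O(\log^3 C)$ by the optimal $(1+o(1))\ln C$, and allow the catalog to
change adversarially. Our treatment of the semi-experiments is a smoothed
analysis in the sense of \cite{SpT}.

Several ingredients are borrowed. Chains of evictions are used in \cite{LV}
for marking algorithms with predictions. Our regularity condition on profiles
is that of Cs\"org\H{o} and R\'ev\'esz \cite{CR}. Lemma~\ref{lem:mart} uses
Kingman's second-moment argument for queues \cite{Kingman}, and our lower
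bound adapts the coupon-collector constructions of \cite{Fiat,Young91}. The
main new step is a geometric inequality for the eviction chains of LRU
(Lemma~\ref{lem:geom}), used together with time reversal.

\section{Traffic Model}
\label{sec:model}

\subsection{Traces and Caches}

A \emph{trace} is a finite set of requests to documents, made at distinct real
times. Documents have unit size until Section~\ref{sec:chunks}. Fix integers
$1\le h\le C$. Let $N$ be the number of requests and $M$ the number of misses
of an LRU cache of size $C$. Let $M^*$ be the least number of misses of a
cache of size $h$ that knows the whole trace. The latter cache can admit a
document only when it is requested, and may decline to do so. Both caches
start empty, so $M^*$ is at least the number of requested documents. For a
random trace, we write
\[
\nu=\E N,\qquad m=\E M,\qquad m^*=\E M^*,
\]
and we always assume $0<\nu<\infty$. The letter $c$ denotes absolute constants
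whose value may change from line to line.

A \emph{gap} is the interval $(l,r)$ between two consecutive requests to one
document. It is \emph{missed} if the request at $r$ is an LRU miss, that is,
if at least $C$ other documents are requested in $(l,r)$.

\subsection{The Index of a Gap}

Some requests may be declared \emph{pinned}; the others are \emph{free}. We
assume that the trace, with these labels, is adapted to a filtration $(\F_t)$
in which the free requests to each document $d$ have a predictable stochastic
intensity $\lambda_d^+(t)$. We make the same assumption on the time-reversed
trace, with a filtration of its own, and denote the resulting intensity, read
in the original time, by $\lambda_d^-(t)$. In each direction, the intensity is
required only after the first request to the document, so documents may be
numbered by order of appearance. No intensity is required for pinned requests.

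The \emph{index} of a gap $(l,r)$ of document $d$ is
\begin{equation}
\sigma=(r-l)\,\max\{\lambda_d^+(r),\lambda_d^-(l)\}
\label{eq:index}
\end{equation}
if both ends are free, and $\sigma=\infty$ otherwise. For Poisson requests at
a constant rate, it is the length of the gap in units of the mean
inter-request time. Let $B_s$ be the number of missed gaps with $\sigma>s$.

\subsection{Dynamic Catalogs}
\label{sec:catalogs}

A \emph{profile} is a probability density $f$ that is positive and locally
absolutely continuous on an open interval, its \emph{lifespan}, and zero
elsewhere. The lifespan may be unbounded. With $F$ the distribution function,
the \emph{roughness} of $f$ is the least $\kappa$ such that
\begin{equation}
F(1-F)\,|f'|\le\kappa f^2\quad\text{a.e.\ on the lifespan.}
\label{eq:rough}
\end{equation}
Roughness is invariant under shifts and changes of time scale. It is $0$ for a
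box, and at most $\omega/(\omega-1)$ for $f(t)\propto(1+t)^{-\omega}$ on
$t>0$, with $\omega>1$. It is at most $1$ for a log-concave profile, since the
tangent bound on $\ln f$ gives $\min(F,1-F)\le f^2/|f'|$. Conditioning a
profile on an observation interval does not increase its roughness, because
$xy/(x+y)$ increases in both $x$ and $y$.

A \emph{catalog} has finitely many documents, and specifies for each:
\begin{itemize}
\item finitely many \emph{episodes} $(n,f)$ with disjoint lifespans, where
$n\ge1$ is a number of free requests and $f$ is a profile;
\item finitely many pinned requests, at prescribed times.
\end{itemize}
Given the catalog, all free request times are drawn independently, each from
the profile of its episode. We set
\begin{equation}
V=\#\{\text{pinned requests}\}+\sum_{\text{episodes}}(1+\kappa).
\label{eq:V}
\end{equation}

The catalog may itself be random, with any dependence between documents.
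Conditioning on request counts shows that this covers Poisson requests, the
Box Model observed on a bounded interval, and the IRM. We speak of a \emph{Box
catalog} when each document has one uniform episode and no pinned request.

\section{Mathematical Analysis}
\label{sec:analysis}

We first give a bound for general request processes, and then specialize it to
the models above.

\subsection{General Miss Bound}

Define
\[
\rho(s)=\bigl(2+\sqrt{s+6}\bigr)^2=s+4\sqrt{s+6}+10.
\]

\begin{thm}
\label{thm:main}
For every random trace with forward and backward intensities, all $h\le C$ and
all $s>0$,
\[
m\le\rho(s)\,m^*+2\,\E B_s.
\]
\end{thm}

The idea is as follows. An LRU miss evicts a document, whose next request is
another miss, and so on. We cut these chains into pieces and attach each piece
to a miss of the optimum, at a time $o$ that lies in all its gaps. Along the
piece, the gaps slide past $o$, so the fraction $(r-o)/(r-l)$ increases within
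$[0,1]$. The forward intensity prevents the right ends from advancing too
slowly, and the backward intensity does the same for the left ends. A gap of
index at most $s$ then raises the fraction by at least about $1/s$ on average.

\subsection{Application to Dynamic Catalogs}

For a catalog, gaps of large index are rare enough to be charged to the
optimum and to $V$. Let
\begin{equation}
L=1+\ln\min\Bigl\{\frac{C}{C-h+1},\ \frac{\nu}{m^*}\Bigr\},
\label{eq:L}
\end{equation}
so that $1\le L\le1+\ln C$.

\begin{thm}
\label{thm:catalog}
For every catalog, deterministic or random, and all $h\le C$,
\[
m\le\bigl(L+c\sqrt L\bigr)\,m^*+c\,\E V.
\]
\end{thm}

A new episode of bounded roughness, or an adversarially placed request, thus
adds only a constant to the last term. In the usual models this term is
absorbed by the first.

\begin{cor}
\label{cor:box}
If every document has at most one episode, of roughness at most $\kappa$, and
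at most two pinned requests, then
\[
m\le\bigl(L+c\sqrt L+c\kappa\bigr)\,m^*.
\]
\end{cor}

Indeed, $V\le(3+\kappa)M^*$ in this case. For bounded $\kappa$, the corollary
has three consequences.
\begin{itemize}
\item With equal cache sizes, $m/m^*\le\ln C+O(\sqrt{\ln C})$ as $C\to\infty$.
\item If $h\le(1-\varepsilon)C$, then $m/m^*\le(1+o(1))\ln(1/\varepsilon)$ as
$\varepsilon\to0$, uniformly in $C$.
\item If the optimal miss ratio is $x=m^*/\nu$, the miss ratio of LRU is at
most $(1+o(1))\,x\ln(1/x)$ as $x\to0$, uniformly in $C$.
\end{itemize}

\subsection{Application to the Semi-Experiments}

Start from an arbitrary trace. Its local randomization is a catalog with at
most two pinned requests and one uniform episode per document. Its
\emph{global randomization} \cite{Olmos}, which redraws all times uniformly in
the observation interval, is a Box catalog. Corollary~\ref{cor:box} applies to
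both with $\kappa=0$.

\begin{cor}
\label{cor:semi}
On the local or global randomization of any trace,
$m\le(L+c\sqrt L)\,m^*$. Here $m$, $m^*$ and $L$ all refer to the randomized
trace.
\end{cor}

The third semi-experiment of \cite{Olmos} shifts the whole request sequence of
each document to a random position. We consider its stationary counterpart.
Documents are published at the points of a homogeneous Poisson process on
$\mathbb{R}$ and carry i.i.d.\ marks $(n,G_1,\dots,G_{n-1})$, where $n\ge1$,
$\E n<\infty$, and the $G_i$ are absolutely continuous distribution functions
on $(0,\infty)$. The first request occurs at publication. Given the marks, all
inter-request times are independent, and the $i$-th one of a document has law
$G_i$. We observe the requests in a bounded interval.

\begin{thm}
\label{thm:bursty}
In this model, suppose that for some $s>0$ all the laws satisfy
$xG_i'(x)\le s\,(1-G_i(x))$ for a.e.\ $x$. Then $m\le\rho(s)\,m^*$ for all
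$h\le C$.
\end{thm}

Pareto laws $1-G(x)=(1+x/x_0)^{-s}$ satisfy the hypothesis whatever their
scales $x_0$. For such traffic, LRU is within a constant factor of the optimum
at every cache size, with no extra memory.

The theorem also applies to arbitrary request patterns with jitter. Multiply
each prescribed inter-request time $x_0$ by $e^{\eta\zeta}$, where the
variables $\zeta$ are independent and standard logistic. Then
$1-G(x)=1/(1+(x/x_0)^{1/\eta})$, and the ratio is at most $\rho(1/\eta)$.

\subsection{Unequal Sizes and Interrupted Downloads}
\label{sec:chunks}

Video sizes and interrupted downloads are left for further study in
\cite{Olmos}. To include them, let each document consist of at most $C$ unit
chunks. A request asks, instantaneously, for a prefix of a document. The
catalog fixes the length of every request before the free request times are
drawn.

LRU evicts the least recently requested chunks and breaks ties by evicting
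later chunks of a document first. After each request, the offline cache
retains at most $h$ of the chunks that it held or that were just requested.
The variables $N$, $M$ and $M^*$ now count chunks. We compute (\ref{eq:V}) for
each chunk, using only the requests that cover it and the episodes containing
such a request, and let $V$ be the sum over chunks.

\begin{thm}
\label{thm:chunks}
Theorem~\ref{thm:catalog} and Corollary~\ref{cor:box} hold in this model, with
constants that do not depend on the document sizes or the request lengths.
\end{thm}

\section{Optimality of the Bounds}
\label{sec:lower}

We now return to unit sizes and compare LRU with other online policies. These
may be randomized and may know the law of the traffic.

\begin{thm}
\label{thm:lower}
(i) Let $q$ be an integer with $C-h<q\le h/3$. There is a sequence of random
Box catalogs along which the expected number $m'$ of misses of any online
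policy of size $C$ satisfies
\[
\liminf\frac{m'}{m^*}\ge\Bigl(1-\frac{C-h}{q}\Bigr)
\Bigl(\ln\frac hq-2\Bigr).
\]
Along it, $\nu/m^*$ is asymptotically between $1$ and $3/2$ times
$(h/q)\ln(h/q)$. The optimum is attained by a policy that only knows which
documents are currently alive.

(ii) For $h=C$, the supremum of $m'/m^*$ over random Box catalogs is at least
$(C+1)/2$ for FIFO, and at least $C$ for random replacement.
\end{thm}

For $h=C$ and $q=1$, the lower bound is $\ln C-2$. More generally, let
$\ell=\ln(C/(C-h+1))$ be large and take $q=\lceil\ell\rceil(C-h+1)$. The lower
bound is then $\ell-\ln\ell-O(1)$. Together with Corollary~\ref{cor:box}, this
shows that the best worst-case ratio of an online policy over random Box
catalogs is $(1+o(1))\ell$ as $\ell\to\infty$, and that LRU attains it. Taking
$h=C$ and $C/q\to\infty$ shows in the same way that the leading constant of
the bound $x\ln(1/x)$ cannot be improved by any online policy.

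\section{Conclusion}

When request times are drawn independently from profiles of bounded roughness,
one per document, no schedule of publications and perishings can make LRU lose
more than a logarithmic factor to the optimum. To first order, this is the
best guarantee that an online policy can offer, and FIFO and random
replacement do not share it. With Poisson publications and Pareto
inter-request times of a given exponent, the loss is bounded.

These results are minimax statements about expectations. On a particular
workload, another policy may well beat LRU. We have also not optimized the
lower-order terms, which are significant at practical cache sizes. For Box
catalogs, the worst-case ratio of LRU lies between $\ln C-2$ and
$\ln C+O(\sqrt{\ln C})$, and its second-order term remains to be determined.

\appendix[Technical Proofs]

We use the martingale property and the isometry of compensated point-process
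integrals \cite{Bremaud} in the following form.

\begin{property}
\label{prop:iso}
Let the simple point process $\Pi$ have predictable $(\F_t)$-intensity
$\lambda$. Let $e$ be a stopping time and $H$ a predictable $\{0,1\}$-valued
process, with $H(t)=0$ for $t\le e$ and $\E\int H\,\dd\Pi<\infty$. Then
$Y=\int H\,\dd\Pi-\int H\lambda\,\dd t$ satisfies
\[
\E[Y\mid\F_e]=0,\qquad \E Y^2=\E\int H\,\dd\Pi.
\]
\end{property}

\subsection{Windows and Eviction Chains}

Fix a trace. A \emph{window} is a closed interval that is minimal, for
inclusion, among those containing requests to $C+1$ distinct documents. No
window contains another. We can therefore list them as $I_k=[b_k,e_k]$,
$1\le k\le K$, with $b_k$ and $e_k$ both increasing.

The windows describe the evictions of LRU. By minimality, the documents
requested at $b_k$ and $e_k$ each appear once in $I_k$. Just before $e_k$, the
cache thus holds the $C$ documents of $[b_k,e_k)$, and the request at $e_k$
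evicts the document last requested at $b_k$. Conversely, if a request at $e$
evicts a document last requested at $b$, then $[b,e]$ is a window. In
particular, $K\le M$.

It follows that every missed gap has the form $(l,r)=(b_k,e_{k'})$ with
$k<k'$. We call it the \emph{arc} $k\to k'$, and say that it \emph{covers} the
steps $(k,k+1),\dots,(k'-1,k')$. At most one arc starts and at most one arc
ends at each $k$. A \emph{path} is a sequence of arcs
$k_0\to k_1\to\dots\to k_p$. To each arc we attach
\[
\alpha=\ln\frac{r-l}{|I_k|},\qquad \beta=\ln\frac{r-l}{|I_{k'}|}.
\]
Time reversal preserves the windows and the missed gaps. It reverses the arcs
and exchanges $\alpha$ with $\beta$.

\begin{lem}[Geometry of the chains]
\label{lem:geom}
For every trace, there are a set of \emph{regular} arcs and numbers
$\psi\in[0,1]$ attached to them such that:
\begin{itemize}
\item[(a)] all but at most $2M^*$ LRU misses are right ends of regular arcs;
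\item[(b)] the regular arcs form at most $2M^*$ arc-disjoint paths, along each
of which $\psi$ is nondecreasing;
\item[(c)] $\sum_{\rm regular}\bigl[(1-\psi)\alpha+\psi\beta\bigr]\le M^*$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Fix an optimal offline schedule. Call its $M^*$ misses \emph{tokens}, each
located at the time of the miss. An arc is \emph{kept} if the request at its
right end is a hit for this schedule. The schedule then stores the document
throughout the gap.

\emph{First step: counting tokens.} Fix $k$, and suppose that $R$ kept arcs
$j\to j'$ pass over $k$, meaning that $j<k<j'$. Their gaps contain $I_k$, so
their documents are distinct from one another and from the $C+1$ documents of
$I_k$. Each of these $C+1+R$ documents either is stored by the schedule just
before $b_k$, or causes a miss of the schedule in $I_k$. Hence $I_k$ contains
at least
\begin{equation}
C+1+R-h\ge R+1
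\label{eq:tokens}
\end{equation}
tokens.

\emph{Second step: assigning tokens.} Process $k=1,\dots,K$ in order. If a
kept arc starts at $k$, give it a token in $I_k$ that is not assigned to any
kept arc passing over $k$. Such a token exists by (\ref{eq:tokens}). This rule
ensures that arcs covering a common step have different tokens.

If, in addition, a kept arc ends at $k$ and its token lies in $I_k$, we choose
that token. This choice is allowed, because the arc ending at $k$ shares the
step $(k-1,k)$ with every arc passing over $k$.

Call a kept arc $k\to k'$ \emph{regular} if its token also lies in $I_{k'}$.
The windows containing a given token have consecutive indices. A kept arc that
is not regular thus covers the step leaving the last window containing its
token, so there is at most one such arc per token. First requests, and right
ends of arcs that are not kept, are misses of the offline schedule. This
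proves (a).

Split the regular arcs into maximal paths. If such a path starts at $k$, the
LRU miss at $e_k$ is not the right end of a regular arc. By (a), there are at
most $2M^*$ paths. By construction, all arcs of a path have the same token.

\emph{Third step: sliding past a token.} For a token at time $o$, and for
$x\le o\le y$ with $x<y$, let
\[
\Psi_o(x,y)=\frac{y-o}{y-x}\in[0,1].
\]
This function is nondecreasing in both variables. Hence $\Psi_o(b_k,e_k)$ is
nondecreasing in $k$ over the windows containing $o$.

For a regular arc $k\to k'$ with token $o$, set $\psi=\Psi_o(b_k,e_{k'})$. It
lies between $\Psi_o(b_k,e_k)$ and $\Psi_o(b_{k'},e_{k'})$, which completes
the proof of (b). Moreover,
\[
1-\Psi_o(b_k,e_k)=(1-\psi)e^{\alpha},\qquad
\Psi_o(b_{k'},e_{k'})=\psi e^{\beta}.
\]
Using $e^x\ge1+x$, we obtain
\[
\Psi_o(b_{k'},e_{k'})-\Psi_o(b_k,e_k)\ge(1-\psi)\alpha+\psi\beta.
\]
The regular arcs with a given token cover disjoint sets of steps, so their
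left-hand sides add up to at most $1$. Summing over tokens gives (c).
\end{IEEEproof}

\subsection{The General Bound}

The paths of Lemma~\ref{lem:geom} depend on the entire trace. We therefore
need an estimate that holds for all families of paths at once. For an arc
$(l,r)$ of document $d$, let $X^+=1$ if the request at $r$ is free and
$(r-l)\lambda_d^+(r)\le s$, and let $X^+=0$ otherwise. Define $X^-$ in the
same way from the request at $l$ and $\lambda_d^-(l)$.

\begin{lem}
\label{lem:mart}
For every $A>0$, there is a random variable $Z^+\ge0$ with
$\E Z^+\le m/(2A)$ such that, almost surely, for every $p$ and every union
$\mathcal P$ of $p$ arc-disjoint paths,
\[
\sum_{\mathcal P}(X^+-s\alpha)\le pA+Z^+.
\]
The same holds for $X^--s\beta$, with a variable $Z^-$.
\end{lem}

\begin{IEEEproof}
Set $e_k=\infty$ for $k>K$, so that each $e_k$ is a stopping time. All
variables defined below are zero for $k>K$. Let $d_k$ be the document evicted
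at $e_k$, and let $r_k\le\infty$ be the time of its next request. For each
document $d$, the indicator $H_{k,d}(t)$ of the event
\[
\{d_k=d,\ \ e_k<t\le r_k,\ \ (t-b_k)\lambda_d^+(t)\le s\}
\]
is predictable. Let $\Pi_d$ be the process of free requests to $d$, and put
\[
Y_k=\sum_d\Bigl(\int H_{k,d}\,\dd\Pi_d-\int H_{k,d}\,\lambda_d^+\,\dd t\Bigr).
\]
At most one term is nonzero, and it counts at most one request.
Property~\ref{prop:iso} gives
\begin{equation}
\E[Y_k\mid\F_{e_k}]=0,\qquad \E Y_k^2\le\PP(k\le K).
\label{eq:Y}
\end{equation}
If an arc starts at $k$, then for this arc
\begin{equation}
Y_k\ge X^+-\int_{e_k}^{r_k}\frac{s\,\dd t}{t-b_k}=X^+-s\alpha.
\label{eq:Ylow}
\end{equation}

We feed the $Y_k$ along each chain into a buffer of capacity $A$. Let $W_k=0$
if no arc ends at $k$, and $W_k=W_j'$ if $j\to k$ is an arc, where
\begin{align*}
W_k'&=\min\{A,(W_k+Y_k)_+\},\\
Z_k&=(W_k+Y_k-A)_+ .
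\end{align*}
The variable $W_k$ depends only on arcs that have ended by time $e_k$, so it
is $\F_{e_k}$-measurable. The definitions give
\begin{gather}
Y_k\le W_k'-W_k+Z_k,\label{eq:buf1}\\
(W_k')^2+2AZ_k\le(W_k+Y_k)^2.\label{eq:buf2}
\end{gather}

Put $Z^+=\sum_kZ_k$. The differences $W_k'-W_k$ telescope along a path, to at
most $A$. With (\ref{eq:Ylow}) and (\ref{eq:buf1}), this proves the stated
inequality.

Next, sum (\ref{eq:buf2}) over $k$ and take expectations. The cross terms
vanish by (\ref{eq:Y}), and
$\sum_kW_k^2\le\sum_k(W_k')^2\le A^2K$. Therefore
\[
2A\,\E Z^+\le\sum_k\E Y_k^2\le\E K\le m.
\]
The last assertion is the first one applied to the reversed trace.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be the number of regular arcs of index at most $s$. For these arcs,
$X^+=X^-=1$. Fix $\theta\in(0,1)$. By Lemma~\ref{lem:geom}(b), the regular
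arcs with $\psi\le\theta$ form at most $2M^*$ paths, and so do those with
$\psi>\theta$. Lemma~\ref{lem:mart} gives
\begin{align*}
T&\le\sum_{\psi\le\theta}X^++\sum_{\psi>\theta}X^-\\
&\le s\sum_{\psi\le\theta}\alpha+s\sum_{\psi>\theta}\beta+4AM^*+Z^++Z^-,
\end{align*}
where the sums run over regular arcs. Integrate over $\theta$ and use
Lemma~\ref{lem:geom}(c). Since $M\le2M^*+T+B_s$ by (a), we find
\[
M\le(s+2+4A)M^*+Z^++Z^-+B_s.
\]
Write $b=\E B_s$. Taking expectations with $A=\sqrt{m/(4m^*)}$ yields
\[
m\le(s+2)m^*+4\sqrt{m\,m^*}+b,
\]
and hence $\sqrt m\le2\sqrt{m^*}+\sqrt{(s+6)m^*+b}$. We square this and apply
$\sqrt{x+y}\le\sqrt x+y/(2\sqrt x)$ to the cross term, to get
\[
m\le\rho(s)\,m^*+\Bigl(1+\frac{2}{\sqrt{s+6}}\Bigr)b\le\rho(s)\,m^*+2b.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bursty}]
Declare all requests free, and let the filtration reveal the mark of each
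document at its publication. During the $i$-th gap of a document, at age $x$,
its intensity is the hazard rate $G_i'(x)/(1-G_i(x))\le s/x$.

Now include the realized inter-request times in the marks, and move each
publication to the last request of its document. By the displacement theorem,
we again obtain a homogeneous Poisson process with i.i.d.\ marks of the same
law. The reversed traffic is therefore of the same type, with the $G_i$ in
reverse order, and its intensities obey the same bound. Thus $B_s=0$ almost
surely, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\subsection{Dynamic Catalogs}

Fix a deterministic catalog and use the natural filtrations. Consider an
episode $(n,f)$ with ordered request times $\Theta_1<\dots<\Theta_n$. The
variables $U_i=F(\Theta_i)$ are uniform order statistics. For
$(l,r)=(\Theta_i,\Theta_{i+1})$, the intensities at the two ends are
\begin{equation}
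\lambda^+(r)=\frac{(n-i)f(r)}{1-F(r)},\qquad
\lambda^-(l)=\frac{i\,f(l)}{F(l)}.
\label{eq:int}
\end{equation}
Let $\sigma_i$ be given by (\ref{eq:index}), and call $\mu_i=n(U_{i+1}-U_i)$
the \emph{mass} of $(l,r)$. A gap of this form is called \emph{internal}. We
first show that a large index usually comes from a large mass.

\begin{lem}
\label{lem:index}
For an episode of roughness $\kappa$ and for $s\ge2$,
\[
\sum_{i=1}^{n-1}\PP(\sigma_i>s,\ \mu_i\le s-1)\le c\,(1+\kappa).
\]
\end{lem}

\begin{IEEEproof}
Write $u=U_i$, $v=U_{i+1}$, $j=\min(i,n-i)$ and $\kappa'=1+\kappa$. Each of
\[
\xi^+=(n-i)\ln\frac{1-u}{1-v},\qquad \xi^-=i\ln\frac vu
\]
is exponential with mean $1$. Let $\xi=\max(\xi^+,\xi^-)$.

Condition (\ref{eq:rough}) says that
$|(\ln f)'|\le\kappa\,(\ln\frac{F}{1-F})'$. The oscillation of $\ln f$ on
$[l,r]$ is thus at most $\kappa(\xi^-/i+\xi^+/(n-i))\le2\kappa\xi/j$, so that
\[
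(r-l)\max\{f(l),f(r)\}\le e^{2\kappa\xi/j}(v-u).
\]
Furthermore, $i(v-u)/u=i(e^{\xi^-/i}-1)\le\xi e^{\xi/j}$, and the same bound
holds for $(n-i)(v-u)/(1-v)$. By (\ref{eq:int}),
\begin{equation}
\sigma_i\le\xi\exp(2\kappa'\xi/j).
\label{eq:sig}
\end{equation}
Let $J=4\kappa's^3$. Each value of $j$ arises from at most two indices $i$.

\emph{Case $j\le J$.} By (\ref{eq:sig}), $\sigma_i>s$ forces $\xi>s/2$ or
$\xi>j\ln2/(2\kappa')$. Since $\PP(\xi>x)\le2e^{-x}$, these indices contribute
at most
\[
4Je^{-s/2}+4\sum_{j\ge1}2^{-j/(2\kappa')}
\le\bigl(16s^3e^{-s/2}+12\bigr)\kappa'.
\]

\emph{Case $j>J$.} Put $\delta=1/(2s)$, and suppose that
\begin{equation}
nu\ge(1-\delta)i,\qquad n(1-v)\ge(1-\delta)(n-i).
\label{eq:typ}
\end{equation}
Then $\ln(1+x)\le x$ gives $\xi\le\mu_i/(1-\delta)$. If $\mu_i\le s-1$, it
follows that $\xi\le s(1-\delta)$, and (\ref{eq:sig}) gives
$\sigma_i\le s(1-\delta)e^{\delta}\le s$. It thus suffices to bound the
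probability that (\ref{eq:typ}) fails.

The first inequality fails only if a binomial variable with mean $(1-\delta)i$
is at least $i$. By the Chernoff bound, this has probability at most
$e^{i(\delta+\ln(1-\delta))}\le e^{-i\delta^2/2}$. The second inequality is
symmetric. These indices therefore contribute at most
\[
4\sum_{j>J}e^{-j/(8s^2)}\le4(1+8s^2)e^{-s/2}.
\]
Both contributions are at most $c\kappa'$, uniformly in $s\ge2$.
\end{IEEEproof}

\begin{lem}
\label{lem:mass}
For $z\ge0$, the expected number of missed internal gaps of mass greater than
$z$ is at most
\[
\min\Bigl\{e^{-z}\nu,\ \ e^2(1+z)e^{-z}\,\frac{4C}{C-h+1}\,m^*\Bigr\}.
\]
\end{lem}

\begin{IEEEproof}
The first bound follows from $\PP(\mu_i>z)=(1-z/n)_+^n\le e^{-z}$.

For the second, fix a document $d$. Let $p_0=-\infty$ and, as long as
possible, let $p_j$ be the first time such that the \emph{block}
$(p_{j-1},p_j]$ contains requests to $C$ distinct documents other than $d$.
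The blocks are independent of the requests to $d$. A block is \emph{active} if
$d$ is requested in it. Since a missed gap $(l,r)$ of $d$ contains $C$ other
documents, it satisfies $p_{j-1}<l<p_j<r$ for some $j$.

Condition on the other documents and fix $j$. Only an episode $(n,f)$ with
$n\ge2$ whose lifespan contains $p_j$ can provide such an internal gap, and
there is at most one such episode. The expected number of pairs
$(U_i,U_{i+1})$ in $\dd u\,\dd v$ is
\[
n(n-1)(1-v+u)^{n-2}\,\dd u\,\dd v\le e^2n^2e^{-n(v-u)}\,\dd u\,\dd v.
\]
Put $y=n(F(p_j)-F(p_{j-1}))$ and $x=n(F(p_j)-u)$. Integrating over $v$, we see
that such a gap, with mass greater than $z$, has probability at most
\[
e^2\int_0^ye^{-x}\min(1,e^{x-z})\,\dd x\le e^2(1+z)e^{-z}(1-e^{-y}).
\]
The inequality holds because $\min(1,e^{x-z})$ is nondecreasing and has mean
$(1+z)e^{-z}$ under the exponential law. Now $1-e^{-y}\le1-(1-y/n)^n$, which
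is at most the probability that the block is active.

It remains to count the active blocks of all documents. Each contains exactly
$C+1$ distinct documents, and hence at least $C-h+1$ misses of the optimum. A
miss at time $o$ lies in at most one block of each document $d$. If that block
is active, $d$ is among the first $C+1$ distinct documents requested from $o$
onward, or among the last $C+1$ requested before $o$. Each miss therefore lies
in at most $2(C+1)\le4C$ active blocks, and there are at most
$4CM^*/(C-h+1)$ active blocks in all.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:catalog}]
Take $z=L+\ln L$ and $s=z+1\ge2$. A gap that is not internal either has a
pinned end or ends at the first request of an episode, so there are at most
$2V$ such gaps. An internal gap of index greater than $s$ is counted in
Lemma~\ref{lem:index} or has mass greater than $z$.

Apply Theorem~\ref{thm:main} and both lemmas conditionally on the catalog,
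with this value of $s$, and average. By (\ref{eq:L}),
\[
\E B_s\le c\,\E V+4e^2(1+z)e^{-z}e^{L-1}m^*\le c\,(\E V+m^*).
\]
Since $\rho(s)\le L+c\sqrt L$ and $L\ge1$, the theorem follows.
\end{IEEEproof}

\subsection{Chunks}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chunks}]
Replace each request of length $g$ by the sequence of chunk requests
$1,2,\dots,g,g,\dots,2,1$, all with the same time stamp, and run ordinary LRU.
After each original request, the chunks of a document appear in the recency
list in their natural order, so its cached part is a prefix. The ascending
pass therefore makes all its hits before its first miss. As $g\le C$, no chunk
covered by a request is evicted during that request, and the descending pass
consists of hits. We thus recover the policy of Section~\ref{sec:chunks} and
its misses. The expansion commutes with time reversal. We now go through the
lemmas with chunks in place of documents.

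\emph{Lemma~\ref{lem:geom}.} Define windows as minimal segments of the
expanded sequence with $C+1$ distinct chunks. Their end times $b_k$ and $e_k$
are nondecreasing, and $b_k<e_k$ because one request covers at most $C$
chunks. Tokens are the chunk misses of the optimum, with their time stamps,
and a token lies in $I_k$ if its time is in $[b_k,e_k]$.

The $C+1+R$ chunks in the first step are still distinct. The chunk of a kept
arc passing over $k$ is either stored just before time $b_k$ or requested at
that time. Thus (\ref{eq:tokens}) holds, and the other two steps are
unchanged.

\emph{Lemma~\ref{lem:mart}.} A chunk evicted at $e_k$ is next requested
strictly later, and the whole request at $e_k$ is $\F_{e_k}$-measurable. Each
$Y_k$ involves only the simple point process of free requests covering one
chunk. The proof uses no orthogonality between different $Y_k$, so it is
unchanged. Theorem~\ref{thm:main} follows.

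\emph{Lemma~\ref{lem:index}.} Within an episode, the requests covering a given
chunk are a fixed number of independent samples from $f$, independent of all
other requests. Hence (\ref{eq:int}), Lemma~\ref{lem:index} and the first
bound of Lemma~\ref{lem:mass} apply to each chunk.

\emph{Lemma~\ref{lem:mass}.} Consider chunk $g$ of document $d$, and a gap of
this chunk between two original requests. The chunks of $d$ appearing inside
the gap are exactly $1,\dots,g-1$. The gap is thus missed if and only if it
contains at least $C-g+1$ distinct chunks of other documents.

Cut the expanded sequence of the other documents greedily into blocks with
$C-g+1$ distinct chunks, ending at times $p_j$. Call a block active if a
request covering our chunk occurs in $(p_{j-1},p_j)$. The blocks are
independent of $d$, so the probability estimate is unchanged.

Together with the requests to $d$ in $(p_{j-1},p_j)$, an active block has
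between $C+1$ and $2C$ distinct chunks. Hence $[p_{j-1},p_j]$ contains at
least $C-h+1$ tokens. A token at time $o$ lies in at most two such closed
intervals for each chunk. That chunk is covered by the request at $o$, or is
among the first $2C$ distinct chunks after $o$, or among the last $2C$ before
$o$. The lemma therefore holds with $10C$ in place of $4C$.

The proof of Theorem~\ref{thm:catalog} now applies. Finally, $M^*$ is at least
the number of requested chunks, so $V\le(3+\kappa)M^*$ under the hypothesis of
Corollary~\ref{cor:box}.
\end{IEEEproof}

\subsection{Lower Bounds}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
(i) Divide time into rounds $0,1,\dots,R$ of length $\tau=\ln(h/q)$. In round
$0$, there are $h$ live documents. At the start of each later round, $q$
uniformly chosen live documents perish and $q$ new ones are published. Live
documents receive independent Poisson requests at rate $1$. Given the
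lifespans and request counts, this is a Box catalog.

A policy that stores every requested document until it perishes misses only on
first requests. It is therefore optimal. Each new document is requested with
probability at least $1-e^{-\tau}\ge2/3$, so
\[
\tfrac23\,qR\le m^*\le h+qR,\qquad \nu=h\tau(R+1).
\]
This gives the assertion on $\nu/m^*$ as $R\to\infty$.

Consider a round other than round $0$. Reveal to the online policy all earlier
rounds and the identities of the new documents. At time $t$ into the round,
let $y(t)$ be the number of surviving old documents not yet requested in this
round. The policy sees $y(t)+q$ unrequested old documents, and the perished
ones form a uniform $q$-subset of them.

Each of the $h+q$ old or new documents thus has conditional request intensity
at least $y(t)/(y(t)+q)$. At least $h+q-C$ of them are outside the cache. The
expected number of misses in the round is therefore at least
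\[
(h+q-C)\int_0^\tau\E\,\frac{y(t)}{y(t)+q}\,\dd t.
\]
Here $y$ is a death process that starts at $h-q$ and spends a mean time $1/i$
in state $i$. Extended to $[0,\infty)$, the integral equals
\[
\sum_{i=1}^{h-q}\frac1{i+q}\ge\ln\frac{h+1}{q+1}\ge\ln\frac hq-1.
\]
The part beyond $\tau$ is at most $\int_\tau^\infty(h/q)e^{-t}\,\dd t=1$. Each
round thus costs at least $(h+q-C)(\ln(h/q)-2)$. Letting $R\to\infty$ proves
(i).

(ii) Use the same construction with $h=C$ and $q=1$, but let $\tau\to\infty$
for fixed $R$. With probability tending to $1$, both FIFO and random
replacement end every round holding the $C$ live documents. In the next round,
they keep missing until they evict the perished document. Random replacement
needs $C$ evictions on average. FIFO needs $(C+1)/2$, since the perished
document has a uniform position in its queue. As $m^*\le C+R$, letting
$R\to\infty$ concludes the proof.
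\end{IEEEproof}

\end{document}
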